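# When Is SVGD an Unbiased Approximate Gradient Flow?

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks from which initial distributions Stein variational gradient descent (SVGD) is a $(c_0,0)$-approximate gradient flow in the sense of Fujisawa & Futami (2025). We work in discrete time with infinitely many particles. We first prove a global dichotomy. Either the approximation quality tends to zero, or it has a positive limit and the Kullback–Leibler divergence decays exponentially in the cumulative step size, at twice an eigenvalue of the Stein kernel operator. The initial distributions with eigenvalue at least $c$ form a manifold, whose dimension is the number of eigenvalues that are at least $c$. They are therefore exceptional, and for the RBF kernel and a Gaussian target they include no other Gaussian. This disproves the convergence theorem of Fujisawa & Futami as stated. Nevertheless, these exceptional trajectories approximate, uniformly in time, every trajectory that converges at a sufficiently high polynomial rate. For smooth Matérn kernels on the torus, their closure contains a Sobolev neighborhood of the target.

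## 1 Introduction

Many problems in Bayesian inference require samples from a density $\pi$ known only up to a constant. *Stein variational gradient descent* (SVGD; Liu & Wang, 2016) produces them by moving particles along a kernel-smoothed Wasserstein gradient of the Kullback–Leibler (KL) divergence.

With infinitely many particles, SVGD decreases the KL divergence and, for suitable kernels, converges weakly (Liu, 2017; Lu et al., 2019; Korba et al., 2020; Salim et al., 2022). Exponential convergence follows from a Stein logarithmic Sobolev inequality; see Liu et al. (2026) for discrete time. Carrillo et al. (2024) proved such an inequality for certain weighted kernels of low regularity, but it fails for the usual smooth kernels (Duncan et al., 2023). For Riesz kernels on the torus, Chizat et al. (2026) obtained polynomial rates near the target.

Fujisawa & Futami (2025) proposed a different route. Their $(\epsilon,\delta)$-*approximate gradient flow* (AGF) condition compares the SVGD direction with the Wasserstein gradient only at the distributions $\mu_t$ that the algorithm visits. Their Theorem 1 asserts that SVGD is a $(c_0,0)$-AGF and that, for step sizes $\gamma_t$,

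$$\mathrm{KL}(\mu_T|\pi)\le \prod_{t<T}(1-c_0\gamma_t)\,\mathrm{KL}(\mu_0|\pi).\tag{1}$$

The failure of an inequality over all distributions does not decide whether it holds along a given trajectory. This suggests a question: *which trajectories have the AGF property, and how many are there?*

We answer it in three steps. Theorem 1 shows that every trajectory is either *fast*, with exact asymptotics governed by one eigenfunction, or *slow*, in which case (1) fails for every $c_0>0$. Theorem 2 shows that the fast initial distributions form an increasing union of finite-dimensional manifolds, and it gives their dimensions. Theorem 3 shows that fast trajectories approximate all those with sufficiently rapid polynomial decay. None of these theorems assumes that $\mu_0$ is smooth or close to $\pi$. We then apply them to the RBF and Matérn kernels.

## 2 Preliminaries

Let $\mathcal X$ be $\mathbb R^d$ or the torus $\mathbb T^d$. We write $\langle x\rangle=1+|x|$ on $\mathbb R^d$ and $\langle x\rangle=1$ on $\mathbb T^d$. Measures are identified with their densities, $\#$ denotes pushforward, and $(\mathcal P_2,W_2)$ is the Wasserstein space. The norm $\|\cdot\|_{C^j}$ is the supremum norm of the derivatives of order at most $j$, and $H^j$ is the usual Sobolev space.

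### 2.1 Target distribution

Let $\pi\propto e^{-V}$. Set $I_{\rm Fisher}(\mu|\pi)=\|\nabla\log(\mu/\pi)\|^2_{L^2(\mu)}$, with value $+\infty$ when this is undefined.

**Assumption 1.** *$V\in C^3$, and its second and third derivatives are bounded.*

**Assumption 2.** *The logarithmic Sobolev inequality (LSI) $\mathrm{KL}(\mu|\pi)\le C_{\rm LS}^{-1}I_{\rm Fisher}(\mu|\pi)$ holds for all $\mu$.*

The LSI implies that $\pi$ has sub-Gaussian tails and that $W_2^2(\mu,\pi)\le C\,\mathrm{KL}(\mu|\pi)$ (Otto & Villani, 2000). We fix an arbitrary level $\Lambda>0$ and work in the metric space

$$\mathcal U=\{\mu:\mathrm{KL}(\mu|\pi)<\Lambda\},\qquad \rho(\mu,\nu)=W_2(\mu,\nu)+|\mathrm{KL}(\mu|\pi)-\mathrm{KL}(\nu|\pi)|.$$

### 2.2 Stein variational gradient descent

Let $k$ be a fixed kernel with reproducing kernel Hilbert space $\mathcal H_0$, and let $\mathcal H=\mathcal H_0^d$. Unlabelled norms are the norm of $\mathcal H$ or the operator norm on it. Define

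$$\xi(x)=k(x,\cdot)\nabla V(x)-\nabla_xk(x,\cdot)\in\mathcal H,\qquad v(\mu)=\int\xi\,d\mu .$$

The Stein–Fisher information is $I_{\rm stein}(\mu|\pi)=\|v(\mu)\|^2$. SVGD is the recursion

$$\mu_{t+1}=(\mathrm{id}-\gamma_tv_t)\#\mu_t,\qquad v_t=v(\mu_t).$$

**Assumption 3.** *The map $x\mapsto k(x,\cdot)\in\mathcal H_0$ is $C^3$, with bounded derivatives of orders $0$ to $3$.*

**Assumption 4.** *If $\mathrm{KL}(\mu|\pi)<\infty$ and $v(\mu)=0$, then $\mu=\pi$.*

**Assumption 5.** *$0<\gamma_t\le\bar\gamma$ and $\sum_t\gamma_t=\infty$. Here $\bar\gamma\le1$ is the constant of Lemma 2, which depends only on $V$, $k$ and $\Lambda$.*

Both constant and decaying step sizes are allowed. We measure time by $\tau_t=1+\sum_{s<t}\gamma_s$.

### 2.3 Stein kernel operator

Define $S:\mathcal H\to L^2(\pi)$ by $Sw=\nabla V\cdot w-\operatorname{div}w$, so that $Sw(x)=\langle\xi(x),w\rangle_{\mathcal H}$. Put

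$$M=S^*S,\qquad A=SS^*.$$

The operator $A$ is the integral operator of the Stein kernel $\langle\xi(x),\xi(y)\rangle_{\mathcal H}$. Both operators are of trace class and have the same positive eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, counted with multiplicity. There are infinitely many (Appendix A). Let $N(c)$ be the number of $j$ with $\sigma_j\ge c$.

## 3 Approximate gradient flow along a trajectory

### 3.1 Fast and slow initial distributions

For SVGD, the AGF condition requires finite Fisher information and

$$I_{\rm stein}(\mu_t|\pi)\ge\epsilon_tI_{\rm Fisher}(\mu_t|\pi)-\delta_t .$$

In the unbiased case $\delta_t=0$, the best constant is

$$\epsilon_t^*=I_{\rm stein}(\mu_t|\pi)/I_{\rm Fisher}(\mu_t|\pi).$$

**Definition 1.** *An initial distribution $\mu_0\ne\pi$ is* fast *if $\inf_t\epsilon^*_t>0$, that is, if SVGD is a $(c_0,0)$-AGF for some $c_0>0$. It is* slow *if $\epsilon^*_t\to0$. We also count $\pi$ as fast.*

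The definition leaves room for trajectories that are neither. It also does not guarantee a fast distribution other than $\pi$.

### 3.2 Relation to existing work

Duncan et al. (2023) and Korba et al. (2020) studied the Hessian of the KL divergence at equilibrium, which is our $M$, and observed that it has no spectral gap. This obstructs a uniform rate but does not classify individual trajectories. Chizat et al. (2026) proved local upper bounds and discussed worst-case sharpness through the linearized equation. The closest earlier example of a finite-dimensional family of exponentially convergent trajectories is the Gaussian family under a bilinear kernel (Liu et al., 2023). That kernel has finite rank and does not satisfy Assumption 4. To our knowledge, such trajectories have been neither constructed nor classified for smooth bounded kernels satisfying it.

Several ideas come from dynamical systems. The identification of decay rates with eigenvalues goes back to Poincaré and Perron; see Pituk (2002). Foias & Saut (1984) used limiting Dirichlet quotients to define spectral manifolds for the Navier–Stokes equations. The terms slow and fast follow Ghisi et al. (2015). Our fixed-point argument is a version of the Lyapunov–Perron method, with summable perturbations as in Levinson's theorem (Benzaid & Lutz, 1987). Two features of SVGD require additional work: its spectrum accumulates at zero, and its nonlinearity loses a derivative when written in terms of densities.

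## 4 Classification of SVGD trajectories

Assumptions 1–5 are in force throughout this section.

### 4.1 Main results

**Theorem 1 (Dichotomy).** *For every $\mu_0\in\mathcal U\setminus\{\pi\}$, the limit*

$$\sigma(\mu_0)=\lim_{t\to\infty}\frac{I_{\rm stein}(\mu_t|\pi)}{2\,\mathrm{KL}(\mu_t|\pi)}$$

*exists and belongs to $\{0,\sigma_1,\sigma_2,\dots\}$.*

1. *If $\sigma(\mu_0)=0$, then $\mu_0$ is slow and $\log\mathrm{KL}(\mu_t|\pi)=o(\tau_t)$.*
2. *If $\sigma=\sigma(\mu_0)>0$, then $\mu_0$ is fast, and there is $f\ne0$ with $Af=\sigma f$ such that*

$$\mathrm{KL}(\mu_t|\pi)\sim\frac{\|f\|_{L^2(\pi)}^2}{2}\prod_{s<t}(1-\sigma\gamma_s)^2,\qquad \epsilon_t^*\to\sigma\,\frac{\|f\|_{L^2(\pi)}^2}{\|\nabla f\|_{L^2(\pi)}^2}.$$

The LSI and the descent inequality (3) below show that every fast distribution satisfies (1) for some $c_0>0$. Hence three properties are equivalent: being fast, satisfying (1) for some $c_0>0$, and satisfying $\mathrm{KL}(\mu_t|\pi)\le e^{-c\tau_t}$ infinitely often for some $c>0$.

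Put $\sigma(\pi)=\infty$ and $\mathcal F_c=\{\mu_0\in\mathcal U:\sigma(\mu_0)\ge c\}$.

**Theorem 2 (Dimension).** *For every $c>0$, the set $\mathcal F_c$, with the metric $\rho$, is a topological manifold of dimension $N(c)$. Every $\sigma_j$ equals $\sigma(\mu_0)$ for some $\mu_0$. The fast distributions form a meagre subset of $\mathcal U$, and the slow ones are dense.*

In particular, (1) with a given $c_0$ confines $\mu_0$ to a manifold of dimension $N(c_0/2)$. The next result shows what these manifolds approximate as $c\downarrow0$.

**Theorem 3 (Approximation).** *Let $\mu_0\in\mathcal U$, and suppose that $I_{\rm stein}(\mu_t|\pi)^{1/2}=O(\tau_t^{-p})$ for some $p>2$. For every $\alpha\in(0,p-2)$ there is a constant $C$ such that, for every $c>0$, some $\mu_0'\in\mathcal F_c$ has a trajectory satisfying*

$$\sup_{t\ge0}\rho(\mu_t,\mu_t')\le C c^{\alpha}.$$

### 4.2 Velocity recursion and reconstruction from the target

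We outline the proofs, which are given in Appendices B and C. The velocities satisfy an exact recursion

$$v_{t+1}=\bigl(I-\gamma_t(M+E_t)\bigr)v_t.\tag{2}$$

Weak convergence of $\mu_t$ already forces $\|E_t\|\to0$. Comparing the parts of $v_t$ above and below each spectral threshold then shows that $v_t$ concentrates at a single point of the spectrum. This is why Theorem 1 needs no regularity of $\mu_0$.

To construct trajectories, we take the velocity sequence as the unknown and recover the distributions by transporting $\pi$ backward from infinite time. In these variables, $E_t$ is Lipschitz and no derivative is lost. Theorem 2 follows by a contraction argument.

For Theorem 3, the contraction must be uniform as $c\downarrow0$, although the gaps between eigenvalues shrink to zero. We achieve this by splitting the spectrum at a threshold that decreases with time.

## 5 Two standard kernels

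For the RBF kernel, a fast distribution must match the tails of the target.

**Proposition 1.** *Let $\mathcal X=\mathbb R^d$ and $k(x,y)=e^{-|x-y|^2/h}$. Suppose that Assumptions 1, 2 and 5 hold.*

1. *Let $\mu_0\in\mathcal U$ have a positive continuous density such that $\log(\mu_0/\pi)(x)$ is not $o(|x|)$ at infinity. Then $\mu_0$ is slow, and $\limsup_t\tau_t^{1+\eta}\,\mathrm{KL}(\mu_t|\pi)=\infty$ for every $\eta>0$.*
2. *If $\pi$ is the standard Gaussian, then as $c\downarrow0$,*

$$N(c)\sim\frac1{d!}\left(\frac{\log(1/c)}{\log(1/\beta)}\right)^d,\qquad\beta=\frac{4}{h+4+\sqrt{h^2+8h}}.$$

**Remark 1.** Part 1 applies to any two distinct Gaussians, since their log-ratio is a nonconstant polynomial. This includes the pair used in the main experiment of Fujisawa & Futami (2025). For $\gamma_t$ a small multiple of $1/(t+1)$, their theorem predicts polynomial decay in $t$. In fact the divergence is not even $O((\log t)^{-1-\eta})$. Appendix A checks their assumptions and locates the gap in their proof.

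For Matérn kernels on the torus, the hypothesis of Theorem 3 holds on a whole neighborhood of the target.

**Theorem 4.** *Let $V\in C^\infty(\mathbb T^d)$, and let $k$ be the Green function of $(1-\Delta)^s$, where $2s>d+6$ is an integer. Put $m=8s-7$ and suppose that Assumption 5 holds. There is $\varepsilon_0>0$ such that every $\mu_0\in\mathcal U$ with $\|\mu_0/\pi-1\|_{H^m}\le\varepsilon_0$ satisfies the conclusion of Theorem 3 for all $\alpha\in(0,1)$.*

Every such $\mu_0$ is therefore a $\rho$-limit of fast distributions and also a $\rho$-limit of slow ones.

## 6 Limitation & Conclusion

SVGD with a smooth kernel is an unbiased approximate gradient flow with a constant $\epsilon$ exactly on a countable union of finite-dimensional manifolds. On that set its rate is determined by an eigenvalue of the Stein kernel operator. Elsewhere its approximation quality tends to zero.

Our results concern infinitely many particles and a fixed kernel, so they do not cover the median bandwidth rule. They do not decide whether a slow trajectory converges in KL divergence. Theorem 4 is local, and we do not know whether fast distributions are dense in all of $\mathcal U$, particularly for the RBF kernel. Finally, the manifolds depend on $\pi$ and do not provide a practical initialization rule.

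## A Discussion regarding the assumptions

Assumptions 1 and 2 hold for Gaussians and for every smooth $V$ on the torus. They also hold for finite Gaussian mixtures with a common covariance (see Bardet et al., 2018, for the LSI).

Both kernels of Section 5 satisfy Assumption 3. For them, $v(\mu)$ is the convolution of the kernel with the distribution $\nabla\mu+\mu\nabla V$. Their Fourier transforms vanish nowhere, so $v(\mu)=0$ gives $\nabla(e^V\mu)=0$. This proves Assumption 4.

The operator $S$ has infinite rank. Otherwise, some bounded $f\ne0$ would be orthogonal in $L^2(\pi)$ to its range and to the constants. Then $(1+\varepsilon f)\pi$ would violate Assumption 4 for small $\varepsilon$.

The Gaussian examples of Remark 1 satisfy Assumptions 1–5 of Fujisawa & Futami (2025), and their step-size conditions are only upper bounds. Their Assumption 6 asks for positive bounds, uniform in $t$, on each eigenvalue $\lambda_i(\mu_t)$ of the integral operator of $k$. (A lower bound uniform in $i$ is impossible for a compact operator of infinite rank.) This assumption also holds. The $\lambda_i(\mu)$ are the eigenvalues of $\int k(x,\cdot)\otimes k(x,\cdot)\,d\mu$, so they are weakly continuous in $\mu$. They are positive at each $\mu_t$ and at the weak limit $\pi$.

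The gap in their proof concerns the index in their Eq. (65). It counts the eigenfunctions needed to capture half of the squared norm of the Wasserstein gradient. It is finite for each $t$, but the tail estimate used to bound it is not uniform in $t$.

## B Preliminary estimates

Constants in this appendix depend only on $V$, $k$ and $\Lambda$. Assumptions 1 and 3 give

$$\|w\|_{C^3}\le C\|w\|\quad(w\in\mathcal H),\qquad \|D^j\xi(x)\|\le C\langle x\rangle\quad(j=0,1,2).$$

Fix $r_0>0$ such that $\|w\|\le r_0$ implies $\sup|w|\le1$ and $\sup\|Dw\|_{\rm op}\le1/2$. Then $\mathrm{id}-w$ is a diffeomorphism.

### B.1 One step of SVGD

For $\|w\|\le r_0$, define an operator on $\mathcal H$ and a number by

$$M_{\mu,w}z=\int\!\!\int_0^1D\xi(x-\theta w(x))[z(x)]\,d\theta\,d\mu(x),$$

$$J(\mu,w)=\int\bigl[V(x-w(x))-V(x)-\log\det(I-Dw(x))\bigr]d\mu(x).$$

**Lemma 1.** *Let $\mu$ range over a bounded subset of $\mathcal P_2$, and let $\|w\|\le r_0$. Then $v(\mu)$, $M_{\mu,w}$, $J(\mu,w)$ and $(\mathrm{id}-w)^{\pm1}\#\mu$ are bounded and Lipschitz in $(\mu,w)$, where measures carry the metric $W_2$. Moreover, $M_{\pi,0}=M$ and*

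$$v((\mathrm{id}-w)\#\mu)=v(\mu)-M_{\mu,w}w,$$

$$\mathrm{KL}((\mathrm{id}-w)\#\mu|\pi)=\mathrm{KL}(\mu|\pi)+J(\mu,w),\qquad J(\mu,w)=-\langle v(\mu),w\rangle_{\mathcal H}+O(\|w\|^2).$$

*Proof.* The three integrands and their first derivatives in $x$ and $w$ are bounded by $C\langle x\rangle$. Integrating against an optimal coupling and using Cauchy–Schwarz gives their Lipschitz bounds. The maps $(\mathrm{id}-w)^{\pm1}(x)$ are Lipschitz in $(x,w)$, which gives the bounds for the pushforwards.

The displayed identities follow from the fundamental theorem of calculus, change of variables and Taylor's formula, respectively. Finally, integration by parts gives

$$\langle y,M_{\pi,0}z\rangle_{\mathcal H}=\int\nabla(Sy)\cdot z\,d\pi=\int Sy\,Sz\,d\pi.\qquad\square$$

Write $K_t=\mathrm{KL}(\mu_t|\pi)$. The descent and weak convergence statements below are known (Korba et al., 2020; Salim et al., 2022). We include their short proofs.

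**Lemma 2.** *For sufficiently small $\bar\gamma$, we have $\bar\gamma\|M\|\le1/2$, and the following hold.*

1. *Every trajectory starting in $\mathcal U$ satisfies*
$$\tfrac12\gamma_t\|v_t\|^2\le K_t-K_{t+1}\le\tfrac32\gamma_t\|v_t\|^2.\tag{3}$$
*It also satisfies (2), with $\gamma_t\|M+E_t\|\le1/2$ and $\|v_t\|+\|E_t\|\le CW_2(\mu_t,\pi)$.*
2. *Along every such trajectory, $v_t\to0$, $\mu_t\to\pi$ weakly, and $\|E_t\|\to0$.*
3. *For $0<\gamma\le\bar\gamma$, the map $G(\mu)=(\mathrm{id}-\gamma v(\mu))\#\mu$ is bi-Lipschitz from $(\mathcal U,\rho)$ onto an open subset of $\mathcal U$.*

*Proof.* The set $\mathcal U$ is bounded in $\mathcal P_2$, and $v(\pi)=0$. Part 1 follows by induction from Lemma 1, with $w=\gamma_tv_t$ and $E_t=M_{\mu_t,\gamma_tv_t}-M$.

By (2), $\bigl|\|v_{t+1}\|^2-\|v_t\|^2\bigr|\le C\gamma_t\|v_t\|^2$, which is summable by (3). Hence $\|v_t\|$ converges, and the limit is zero because $\sum\gamma_t=\infty$. Both $v(\mu)$ and $M_{\mu,0}$ are integrals of norm-continuous functions of linear growth. By uniform integrability, they converge in norm along any weakly convergent sequence in $\mathcal U$. Thus every weak limit point of the tight sequence $(\mu_t)$ has $v=0$. It has finite KL divergence by lower semicontinuity, so it equals $\pi$. Since $\|E_t\|\le\|M_{\mu_t,0}-M\|+C\|v_t\|$, part 2 follows.

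Lemma 1 shows that $G$ is Lipschitz for $\rho$. Given $\nu\in\mathcal U$, the map

$$w\mapsto\gamma\, v((\mathrm{id}-w)^{-1}\#\nu)$$

is a $1/2$-contraction of the ball $\|w\|\le r_0$ when $\bar\gamma$ is small. Its fixed point $w(\nu)$ is Lipschitz in $\nu$. Set $G^-(\nu)=(\mathrm{id}-w(\nu))^{-1}\#\nu$. Its KL divergence is $\mathrm{KL}(\nu|\pi)-J(G^-(\nu),w(\nu))$, so $G^-$ is Lipschitz for $\rho$. By construction $G\circ G^-=\mathrm{id}$, and uniqueness of the fixed point gives $G^-\circ G=\mathrm{id}$. Finally, $G(\mathcal U)=\{\nu\in\mathcal U:\mathrm{KL}(G^-(\nu)|\pi)<\Lambda\}$ is open. $\square$

### B.2 Reconstruction from the target

For a sequence $w=(w_t)_{t\ge T}$ in $\mathcal H$, put $\ell_t(w)=\sum_{s\ge t}\gamma_s\|w_s\|$.

**Lemma 3.** *There is $r_1\in(0,r_0]$ with the following properties. If $\ell_T(w)\le r_1$, then for $t\ge T$ the limit*

$$\Psi_t[w]=\lim_{n\to\infty}(\mathrm{id}-\gamma_nw_n)\circ\dots\circ(\mathrm{id}-\gamma_tw_t)$$

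*is a diffeomorphism, and $\nu_t[w]=\Psi_t[w]^{-1}\#\pi$ belongs to $\mathcal U$. Put $E_t[w]=M_{\nu_t[w],\gamma_tw_t}-M$. For two such sequences,*

$$\rho(\nu_t[w],\nu_t[w'])+\|E_t[w]-E_t[w']\|\le C\ell_t(w-w').\tag{4}$$

*With $h_t=\log(\nu_t[w]/\pi)$ and $z_t=\sum_{s\ge t}\gamma_sw_s$,*

$$|h_t-Sz_t|+|\nabla(h_t-Sz_t)|\le C\langle x\rangle\,\ell_t(w)^2.\tag{5}$$

*Finally, $w$ is the velocity sequence of an SVGD trajectory in $\mathcal U$, started at time $T$, if and only if*

$$w_{t+1}=\bigl(I-\gamma_t(M+E_t[w])\bigr)w_t\qquad(t\ge T).\tag{6}$$

*In that case the trajectory is $(\nu_t[w])_{t\ge T}$.*

*Proof.* For $\|y\|_{C^2},\|y'\|_{C^2}\le1$ and $g\in\mathcal H$, the chain rule gives

$$\|g\circ(\mathrm{id}+y)\|_{C^2}\le C\|g\|,\qquad \|g\circ(\mathrm{id}+y)-g\circ(\mathrm{id}+y')\|_{C^2}\le C\|g\|\,\|y-y'\|_{C^2}.$$

Write the finite compositions as $\mathrm{id}+y_n$, where $y_t=0$ and $y_{n+1}=y_n-\gamma_nw_n\circ(\mathrm{id}+y_n)$. For small $r_1$, induction gives $\|y_n\|_{C^2}\le C\ell_t(w)\le1$. Thus $y_n$ converges in $C^2$ to some $y$ with $\sup\|Dy\|_{\rm op}\le1/2$, and $\Psi_t=\mathrm{id}+y$ is a diffeomorphism.

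The second chain-rule bound gives $\|y+z_t\|_{C^2}\le C\ell_t(w)^2$, and

$$\sup_n\|y_n-y_n'\|_{C^2}\le C\ell_t(w-w')+Cr_1\sup_n\|y_n-y'_n\|_{C^2}.$$

The last term can be absorbed. The inverse maps then differ uniformly by at most $C\ell_t(w-w')$, which bounds $W_2$.

Next,

$$h_t=V-V\circ(\mathrm{id}+y)+\log\det(I+Dy).$$

Taylor's formula gives $\|h_t+Sy\|_{C^1}\le C\|y\|_{C^2}^2$, which proves (5). The same expression gives $|h_t-h_t'|\le C\langle x\rangle\ell_t(w-w')$. Since $\mathrm{KL}(\nu_t|\pi)=\int h_te^{h_t}d\pi$ and $\pi$ has sub-Gaussian tails, the bound on $\rho$ follows. Lemma 1 completes (4). Taking $w'=0$ shows that $\nu_t[w]\in\mathcal U$ for small $r_1$, and that $\nu_t[w]\to\pi$.

If $w$ comes from a trajectory $(\mu_t)$, then weak convergence gives $\Psi_t\#\mu_t=\pi$. Hence $\mu_t=\nu_t[w]$, and (6) is (2).

Conversely, we always have $\nu_{t+1}=(\mathrm{id}-\gamma_tw_t)\#\nu_t$. By Lemma 1, (6) says that $v(\nu_t)-w_t$ is independent of $t$. Both terms tend to zero, so $w_t=v(\nu_t)$. $\square$

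### B.3 Linearization without a spectral gap

Let $P_c$ be the spectral projection of $M$ onto $(c,\infty)$. Define

$$(Lw)_t=w_{t+1}-(I-\gamma_tM)w_t,\qquad Q(w)_t=-\gamma_tE_t[w]w_t,$$

so that (6) reads $Lw=Q(w)$.

Let $(\kappa_t)_{t\ge T}$ be positive and nonincreasing, with $\gamma_t\kappa_t\le1/2$. Given $\omega_T>0$, put

$$\omega_{t+1}=(1-\gamma_t\kappa_t)\omega_t,\qquad\Omega_t=\sum_{s\ge t}\gamma_s\omega_s,$$

$$\|w\|_\omega=\sup_{t\ge T}\frac{\|w_t\|}{\omega_t},\qquad |e|_\omega=\sum_{t\ge T}\frac{\|e_t\|}{\omega_{t+1}}.$$

**Lemma 4.** *There is a linear map $\mathcal G$ with $L\mathcal Ge=e$ and $\|\mathcal Ge\|_\omega\le|e|_\omega$. There is also $r_2\in(0,r_1]$, independent of the weights, such that the condition*

$$\Omega_T+\sum_{t\ge T}\gamma_t\Omega_t\le r_2\tag{7}$$

*makes $\mathcal GQ$ a $1/2$-Lipschitz map on the closed unit ball of $\|\cdot\|_\omega$. In that case, for $\|b\|_\omega\le1/2$, the equation*

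$$w=b+\mathcal GQ(w)$$

*has a unique solution $W(b)$ in that ball. The map $W$ is injective and $2$-Lipschitz, and $W(b)$ satisfies (6) if and only if $Lb=0$.*

*Proof.* Let $U_{t,s}=\prod_{r=s}^{t-1}(I-\gamma_rM)$ for $t\ge s$, and $U_{t,s}=U_{s,t}^{-1}$ for $t<s$. Set

$$(\mathcal Ge)_t=\sum_{T\le s<t}U_{t,s+1}P_{\kappa_s}e_s-\sum_{s\ge t}U_{t,s+1}(I-P_{\kappa_s})e_s.$$

In the first sum, the relevant eigenvalues exceed $\kappa_s$, and $\kappa_s\ge\kappa_r$ for $s<r<t$. In the second, they are at most $\kappa_s$, and $\kappa_s\le\kappa_r$ for $t\le r\le s$. In both cases, the operator applied to $e_s$ has norm at most $\omega_t/\omega_{s+1}$. This proves the bound. Direct subtraction gives

$$(L\mathcal Ge)_t=P_{\kappa_t}e_t+(I-P_{\kappa_t})e_t=e_t.$$

On the unit ball, (4) and $E_t[0]=0$ give

$$\|Q(w)_t-Q(w')_t\|\le C\gamma_t\Omega_t\omega_t\|w-w'\|_\omega.$$

Since $\omega_t\le2\omega_{t+1}$, the Lipschitz constant of $\mathcal GQ$ is at most $2Cr_2$. We choose $r_2$ to make this at most $1/2$. As $Q(0)=0$, the contraction principle gives $W$ and its Lipschitz bound. The remaining claims follow from $b=w-\mathcal GQ(w)$ and $Lw-Q(w)=Lb$. $\square$

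## C Proofs of the theorems in Section 4

### C.1 Proof of Theorem 1

By Assumption 4 and Lemma 2, $v_t\ne0$ for all $t$, and $\eta_t:=\|E_t\|\to0$.

**Spectral concentration.** Let $c\in(0,\sigma_1)$ lie at distance $\zeta>0$ from the spectrum of $M$. Put $p_t=\|P_cv_t\|$ and $q_t=\|(I-P_c)v_t\|$. By (2),

$$\begin{aligned}p_{t+1}&\le(1-\gamma_t(c+\zeta))p_t+\gamma_t\eta_t(p_t+q_t),\\ q_{t+1}&\ge(1-\gamma_t(c-\zeta))q_t-\gamma_t\eta_t(p_t+q_t).\end{aligned}\tag{8}$$

Since $0\le c-\zeta\le c+\zeta\le\|M\|$, the right-hand sides add up to $Z_t(p_t+q_t)$ with $Z_t\in[1/2,1]$. The ratio $\vartheta_t=q_t/(p_t+q_t)$ therefore satisfies

$$\vartheta_{t+1}-\vartheta_t\ge\frac{\gamma_t}{Z_t}\bigl(2\zeta\vartheta_t(1-\vartheta_t)-\eta_t\bigr).$$

Suppose that $\limsup\vartheta_t>0$, and take any $0<\theta<\min\{1/3,\limsup\vartheta_t\}$. For large $t$, the ratio increases by at least $\gamma_t\zeta\theta(1-\theta)$ whenever it lies in $[\theta,1-\theta]$. It also never decreases by more than $\theta$ in one step. Since $\sum\gamma_t=\infty$, it eventually exceeds $1-\theta$ and then stays at least $1-2\theta$. Hence $\vartheta_t$ tends either to $0$ or to $1$.

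Let $\sigma$ be the supremum of the thresholds $c$ for which the limit is $0$, with $\sigma=0$ if there are none. The spectral component of $v_t$ outside any neighborhood of $\sigma$ is then $o(\|v_t\|)$. Thus $\|(M-\sigma)v_t\|=o(\|v_t\|)$, and $\sigma$ belongs to the spectrum. By (2),

$$\|v_{t+1}\|=\bigl(1-\gamma_t(\sigma+o(1))\bigr)\|v_t\|.\tag{9}$$

**The case $\sigma=0$.** Since $v_t\to0$, telescoping (9) and using (3) gives

$$\|v_t\|^2=o\Bigl(\sum_{s\ge t}\gamma_s\|v_s\|^2\Bigr)=o(K_t).$$

Thus $\sigma(\mu_0)=0$, and the LSI gives $\epsilon_t^*\to0$. By (3), $\log K_{t+1}-\log K_t=o(\gamma_t)$, so $\log K_t=o(\tau_t)$.

**The case $\sigma>0$.** For large $t$, (9) gives $\ell_t(v)\le2\|v_t\|/\sigma$. Lemma 3 then shows that $\mu_t=\nu_t[v]$ and $\eta_t\le C\|v_t\|$. Consequently $\sum\gamma_t\eta_t<\infty$.

Let $R_t=\prod_{s<t}(1-\sigma\gamma_s)$, and let $a_t$ be the projection of $v_t/R_t$ onto $\ker(M-\sigma)$. The eigenvalue $\sigma$ is isolated, so $v_t/R_t-a_t=o(\|a_t\|)$. For large $t$, (2) gives

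$$\|a_{t+1}-a_t\|\le C\gamma_t\eta_t\|a_t\|.$$

Hence $v_t/R_t$ converges to some $a\ne0$ with $Ma=\sigma a$. Since $\sum_{s\ge t}\gamma_sR_s=R_t/\sigma$, we also have $z_t/R_t\to a/\sigma$.

Put $f=Sa/\sigma$. Then $Af=\sigma f$ and $\|f\|^2_{L^2(\pi)}=\|a\|^2/\sigma$. The function $f$ has mean zero, so it is nonconstant. By (5), the function $h_t=\log(\mu_t/\pi)$ satisfies $h_t/R_t\to f$ and $\nabla h_t/R_t\to\nabla f$ pointwise, and both ratios are bounded by $C\langle x\rangle$. Dominated convergence yields

$$\frac{K_t}{R_t^2}=\int\frac{h_te^{h_t}-e^{h_t}+1}{R_t^2}\,d\pi\to\frac12\|f\|^2_{L^2(\pi)},\qquad \frac{I_{\rm Fisher}(\mu_t|\pi)}{R_t^2}\to\|\nabla f\|^2_{L^2(\pi)}.$$

Together with $\|v_t\|^2/R_t^2\to\sigma\|f\|_{L^2(\pi)}^2$, these give all the stated limits.

It remains to treat the finitely many early times. With $\phi_t=\mathrm{id}-\gamma_tv_t$, change of variables gives

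$$h_t=h_{t+1}\circ\phi_t+V-V\circ\phi_t+\log\det D\phi_t.\tag{10}$$

The bound $|\nabla h_t|\le C\langle x\rangle$ therefore propagates backward to time $0$. Thus every $\epsilon_t^*$ is positive, and $\inf_t\epsilon_t^*>0$. $\square$

### C.2 Proof of Theorem 2

If $c>\sigma_1$, then $\mathcal F_c=\{\pi\}$. Otherwise, we can decrease $c$ slightly without changing $\mathcal F_c$ or $N(c)$. We may therefore assume that $c<\sigma_1$ has distance $\zeta>0$ from the spectrum.

**Construction.** Fix $T$. Use Lemma 4 with $\kappa_t=c$ and $\omega_T=\omega_*$. The left side of (7) is $\omega_*(c^{-1}+c^{-2})$, so a suitable $\omega_*$ can be chosen independently of $T$.

The solutions of $Lb=0$ with finite norm are exactly $b_t=U_{t,T}a$ with $a\in\operatorname{ran}P_c$. For these, $\|b\|_\omega=\|a\|/\omega_*$. On the $N(c)$-dimensional ball $\|a\|\le\omega_*/2$, define

$$\chi(a)=\nu_T[W(b)].$$

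By Lemmas 3 and 4 and Eq. (9), the trajectory started from $\chi(a)$ at time $T$ has exponent $\sigma\ge c$. The map $\chi$ is continuous. It is injective because the starting distribution determines the velocities, and these determine $b$. By compactness, $\chi$ is a homeomorphism onto its image.

**Completeness.** Consider a trajectory with exponent at least $c$ and $0<K_T<\Lambda_0$. We choose $\Lambda_0$ small, independently of $T$. Lemma 2 and the transport inequality then give

$$\eta_t\le\zeta/2\quad(t\ge T),\qquad\|v_T\|\le\omega_*/8.$$

By (8), $q_{t+1}-p_{t+1}\ge(1-\gamma_tc)(q_t-p_t)$. If $q_t\ge p_t$ at some time $t\ge T$, this persists forever. That contradicts $\vartheta_t\to0$, which holds because the exponent exceeds $c$.

Thus $q_t<p_t$ for all $t\ge T$, and (8) gives $p_{t+1}\le(1-\gamma_tc)p_t$. It follows that $\|v\|_\omega\le1/4$. The sequence $b=v-\mathcal GQ(v)$ then satisfies $Lb=0$ and $\|b\|_\omega\le3/8$. Hence $\mu_T=\chi(b_T)$. Also $\pi=\chi(0)$.

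Consequently, the distributions at time $T$ with exponent at least $c$ and divergence below $\Lambda_0$ are exactly the image under $\chi$ of the open set

$$\{a\in\operatorname{ran}P_c:\ \|a\|<\omega_*/2,\ \mathrm{KL}(\chi(a)|\pi)<\Lambda_0\}.$$

By Lemma 2, $\mu_0\mapsto\mu_T$ is a homeomorphism onto an open set. Therefore $\{\mu_0\in\mathcal F_c:K_T<\Lambda_0\}$ is relatively open in $\mathcal F_c$ and homeomorphic to an open subset of $\mathbb R^{N(c)}$. By Theorem 1, these sets cover $\mathcal F_c$ as $T$ varies. This proves the manifold statement.

Every $\mathcal F_c$ contains $\pi$, and its dimension changes when $c$ crosses $\sigma_j$. Hence each $\sigma_j$ is attained.

**Category.** Each $\mathcal F_c$ is a countable union of compact sets. It also has empty interior. Indeed, any neighborhood of $\mu\in\mathcal U$ contains the measures $(1+\sum_{i\le N(c)+1}a_i\varphi_i)\mu$ for all small $a$, where the $\varphi_i$ are bounded, have mean zero and are linearly independent in $L^2(\mu)$. This family is continuous and injective in $a$. By invariance of domain, it cannot lie in a manifold of dimension $N(c)$.

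Thus the fast set $\bigcup_n\mathcal F_{1/n}$ is meagre. Finally, $\mathcal U$ is isometric to an open part of the graph of a lower semicontinuous function on $\mathcal P_2$. It is therefore a $G_\delta$ subset of the complete space $\mathcal P_2\times\mathbb R$. Baire's theorem shows that the slow distributions are dense. $\square$

### C.3 Proof of Theorem 3

Put $q=p-\alpha>2$. Since $\tau_{t+1}\le2\tau_t$, we have $\sum_{s\ge t}\gamma_s\tau_s^{-r}\le C_r\tau_t^{1-r}$ for every $r>1$.

For $T$ with $\tau_T\ge2q$, define

$$\bar\omega_T=\tau_T^{-q},\qquad\bar\omega_{t+1}=(1-q\gamma_t/\tau_t)\bar\omega_t.$$

Because $\sum\gamma_t^2/\tau_t^2\le2$, the weights $\bar\omega_t$ are comparable to $\tau_t^{-q}$, with constants depending only on $q$. The left side of (7) for these weights is $O(\tau_T^{2-q})$. Fix $T$ so large that (7) holds and $\|v_t\|\le\bar\omega_t/4$ for all $t\ge T$.

For $n>T$, take

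$$\kappa_t=q/\tau_{\min\{t,n\}},\qquad\omega_T=\bar\omega_T.$$

Then $\omega_t\le\bar\omega_t$, with equality for $t\le n$. Thus Lemma 4 applies for every $n$.

Let $y_t=v_t$ for $T\le t<n$ and $y_t=0$ for $t\ge n$. Then $\|y\|_\omega\le1/4$. Since $v$ satisfies (6), the residual $e=Q(y)-Ly$ vanishes for $t\ge n$, and for $t<n$ it equals

$$e_t=\gamma_t(E_t[v]-E_t[y])v_t+\mathbf 1_{\{t=n-1\}}v_n.$$

By (4),

$$|e|_\omega\le C\tau_n\ell_n(v)+\frac{\|v_n\|}{\omega_n}\le C(\tau_n^{2-p}+\tau_n^{q-p})\le C\tau_n^{-\alpha}.$$

Set

$$b=y-\mathcal GLy=y-\mathcal GQ(y)+\mathcal Ge.$$

Then $Lb=0$, and $\|b\|_\omega\le3/8+|e|_\omega\le1/2$ for large $n$. Hence $w=W(b)$ is an SVGD velocity sequence. From $w-y=\mathcal G(Q(w)-Q(y))+\mathcal Ge$ we obtain $\|w-y\|_\omega\le2|e|_\omega$. Therefore

$$\ell_T(w-v)\le2\Omega_T|e|_\omega+\ell_n(v)\le C\tau_n^{-\alpha}.$$

By (4), the trajectory $\mu_t'=\nu_t[w]$ stays within $C\tau_n^{-\alpha}$ of $\mu_t$ for all $t\ge T$. For large $n$, part 3 of Lemma 2 extends it backward to time $0$ within $\mathcal U$. The bound persists with a larger constant, since $T$ is fixed.

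Finally, $\|w_t\|\le\omega_t$ and (9) give $\sigma(\mu_0')\ge q/\tau_n$. For small $c$, choose the largest $n$ with $\tau_n\le q/c$. Then $\tau_n\ge q/(2c)$, which proves the claim. For the remaining values of $c$, take $\mu_0'=\pi$ and enlarge $C$. $\square$

## D Proofs of the results in Section 5

### D.1 Proof of Proposition 1

**Part 1.** Suppose that $K_t=O(\tau_t^{-1-\eta})$ for some $\eta>0$. This holds in particular if $\mu_0$ is fast. By Cauchy–Schwarz and (3),

$$\sum_{2^j\le\tau_t<2^{j+1}}\gamma_t\|v_t\|\le C2^{-j\eta/2}.$$

Thus $\ell_0(v)<\infty$. For large $t$, Lemma 3 gives $|h_t(x)|\le C\langle x\rangle\ell_t(v)$.

Every element of $\mathcal H$ vanishes at infinity. In (10), we therefore have $V-V\circ\phi_t=o(|x|)$, while $\log\det D\phi_t$ is bounded. Hence $\limsup_{|x|\to\infty}|h_t(x)|/|x|$ is independent of $t$. Letting $t\to\infty$ shows that it is zero, contrary to the hypothesis. Theorem 1 now shows that $\mu_0$ is slow.

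**Part 2.** The integral operator of $k$ on $L^2(\pi)$ has eigenvalues $\lambda_0\beta^{|\mathbf n|}$, for $\mathbf n\in\mathbb N_0^d$ and some $\lambda_0>0$. Its orthonormal eigenfunctions $\psi_{\mathbf n}$ are products of scaled Hermite polynomials and a fixed Gaussian (Rasmussen & Williams, 2006, Section 4.3.1). Multiplying them by the square roots of the eigenvalues gives an orthonormal basis of $\mathcal H_0$.

Let $\mathbf e_i$ be the coordinate vectors and $d_n=\binom{n+d}{d}$. By the Hermite recurrences, $S(\psi_{\mathbf n}\mathbf e_i)$ is a combination of $\psi_{\mathbf n\pm \mathbf e_i}$ with coefficients $O(\sqrt{1+|\mathbf n|})$. The restriction of $S$ to the fields with $|\mathbf n|<n$ thus has rank at most $d_n$. On the orthogonal complement, its squared Hilbert–Schmidt norm is at most $Cn^d\beta^n$. Therefore

$$\sigma_{d_n+1}\le Cn^d\beta^n.$$

Conversely, let $\varphi$ lie in the span of the $\psi_{\mathbf n}$ with $|\mathbf n|\le n$. Gaussian integration by parts gives

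$$\|S(\varphi \mathbf e_1)\|_{L^2(\pi)}^2=\|\varphi\|^2_{L^2(\pi)}+\|\partial_1\varphi\|^2_{L^2(\pi)}\ge\lambda_0\beta^n\|\varphi \mathbf e_1\|^2.$$

The min–max principle gives $\sigma_{d_n}\ge\lambda_0\beta^n$. Since $d_n\sim n^d/d!$, the two bounds prove the claim. $\square$

### D.2 Proof of Theorem 4

By Theorem 3, it suffices to prove $\|v_t\|=O(\tau_t^{-3})$. Chizat et al. (2026) proved such polynomial decay in continuous time, under weaker regularity. We give a direct argument for the discrete algorithm.

Put $a=2s-2$, so that $m=4a+1$ and $H^a\subset C^1$. Let $u_t=\mu_t/\pi-1$. Then $v_t=S^*u_t=(1-\Delta)^{-s}(\pi\nabla u_t)$, and Sobolev embedding gives

$$\|v_t\|_{C^{j+2}}\le C\|u_t\|_{H^j}\qquad(0\le j\le m).\tag{11}$$

**Linear estimate.** The operator

$$Au=-\pi^{-1}\operatorname{div}\bigl(\pi(1-\Delta)^{-s}(\pi\nabla u)\bigr)$$

is an elliptic pseudodifferential operator of order $-a$. It is self-adjoint on $L^2(\pi)$, and its kernel consists of the constants. By elliptic Fredholm theory (Taylor, 2011), it is an isomorphism $H^j\to H^{j+a}$ on functions of $\pi$-mean zero. On these functions, $\|u\|_{H^{ja}}$ is thus equivalent to $\|A^{-j}u\|_{L^2(\pi)}$.

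Let $B_{t,r}=\prod_{i=r}^{t-1}(I-\gamma_iA)$. By the spectral theorem, these operators are uniformly bounded on the mean-zero subspaces of $H^a$ and $H^{4a}$, and

$$\|B_{t,r}u\|_{H^a}\le C(1+\tau_t-\tau_r)^{-3}\|u\|_{H^{4a}}.\tag{12}$$

**One nonlinear step.** We use the Moser inequalities (Taylor, 2011). For a derivative $\partial^{\mathbf n}$ of order at most $j$, where $j\ge1$, they state that

$$\|fg\|_{H^j}\le C(\|f\|_\infty\|g\|_{H^j}+\|f\|_{H^j}\|g\|_\infty),$$

$$\|\partial^{\mathbf n}(fg)-f\partial^{\mathbf n}g\|_{L^2}\le C(\|\nabla f\|_\infty\|g\|_{H^{j-1}}+\|f\|_{H^j}\|g\|_\infty).$$

Write $X_t=\|u_t\|_{H^a}$ and $Y_t=\|u_t\|_{H^{4a}}$, and suppose that $Y_t\le1$. Put $w=\gamma_tv_t$. For $0\le\theta\le1$, define

$$w_\theta=w\circ(\mathrm{id}-\theta w)^{-1},\qquad(1+u^\theta)\pi=(\mathrm{id}-\theta w)\#\mu_t.$$

By (11), $\|w\|_{C^{m+1}}\le C$. Hence $\|w_\theta\|_{C^j}\le C\|w\|_{C^j}$ for $j\le m+1$. Differentiation gives

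$$\partial_\theta w_\theta=(w_\theta\cdot\nabla)w_\theta,\qquad\partial_\theta u^\theta=-S\bigl((1+u^\theta)w_\theta\bigr)=w_\theta\cdot\nabla u^\theta-(1+u^\theta)Sw_\theta.$$

For $a\le j\le m$, differentiate the second equation up to $j$ times and integrate the leading transport term by parts. The Moser inequalities give

$$\frac{d}{d\theta}\|u^\theta\|_{H^j}\le C\|w\|_{C^1}\|u^\theta\|_{H^j}+C(1+\|u^\theta\|_{C^1})\|w\|_{C^{j+1}}.$$

As usual, mollification justifies this at the top order. Taking $j=a$, Grönwall's inequality and (11) give $\|u^\theta\|_{C^1}\le CX_t$. Applying them again gives

$$\|u^\theta\|_{H^j}\le(1+C\gamma_tX_t)\|u_t\|_{H^j}+C\gamma_t\|u_t\|_{H^{j-1}}\qquad(a\le j\le m).\tag{13}$$

The equation for $w_\theta$ gives $\|w_\theta-w\|_{H^{j+1}}\le C\|w\|_{C^1}\|w\|_{C^{j+2}}$ for $j\le4a$. Now write

$$u_{t+1}=(I-\gamma_tA)u_t+\gamma_tg_t,\qquad\gamma_tg_t=-\int_0^1S(u^\theta w_\theta+w_\theta-w)\,d\theta.$$

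The remainder $g_t$ has mean zero. The product inequality, (11) and (13) give

$$\|g_t\|_{H^j}\le CX_t\|u_t\|_{H^{j+1}}\qquad(j=a,\,4a).\tag{14}$$

**Induction.** Let $\varepsilon\le1$ and $\varepsilon_0=\varepsilon^2$. Suppose that

$$X_r\le\varepsilon\tau_r^{-3},\qquad Y_r\le\varepsilon\qquad\text{for all }r<t.$$

Both bounds hold at $r=0$. Since $\sum\gamma_r\tau_r^{-3}\le C$, iterating (13) with $j=m$ gives $\|u_r\|_{H^m}\le C\varepsilon\tau_r$. Interpolation gives

$$\|u_r\|_{H^{a+1}}\le CX_r^{2/3}Y_r^{1/3}\le C\varepsilon\tau_r^{-2}.$$

Thus (14) yields

$$\|g_r\|_{H^{4a}}\le C\varepsilon^2\tau_r^{-2},\qquad\|g_r\|_{H^a}\le C\varepsilon^2\tau_r^{-5}.$$

We insert these bounds into

$$u_t=B_{t,0}u_0+\sum_{r<t}\gamma_rB_{t,r+1}g_r.$$

Uniform boundedness on $H^{4a}$ gives $Y_t\le C\varepsilon^2$. To bound $X_t$, use (12) for the initial term and for the terms with $\tau_{r+1}\le\tau_t/2$. For the other terms, use uniform boundedness on $H^a$. This gives $X_t\le C\varepsilon^2\tau_t^{-3}$.

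Choosing $\varepsilon$ with $C\varepsilon\le1$ closes the induction. Hence $\|v_t\|\le CX_t=O(\tau_t^{-3})$, and Theorem 3 applies with $p=3$. $\square$
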